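\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\CS}{\textsc{CounterSample}}
\newcommand{\CA}{\textsc{CounterAudit}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal High-Confidence Convergence for Counterfactual
Learning to Rank with Arbitrary Propensities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counterfactual Learning to Rank fits a ranker to $n$ logged clicks, each
weighted by its inverse propensity. For convex $G$-Lipschitz losses with an
optimum of norm at most $B$, the \CS{} algorithm of Jagerman and de Rijke has
expected error at most $B\bar MG/\sqrt T$ after $T$ steps, where $\bar M$ is
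the mean weight. The known guarantee at confidence $1-\delta$ is larger by a
factor of order $\sqrt{\ln(1/\delta)}$.

We remove this factor and determine how the remaining cost of confidence
depends on the propensities. Once $T$ is at least of order $n\ln^2n$, our
algorithm \CA{} attains the bound $B\bar MG/\sqrt T$ with probability
$1-\delta$, up to a factor arbitrarily close to one and an additive term of
order $B\tilde MG\sqrt n\ln(1/\delta)/T^{3/2}$, for every
$\delta\ge\exp(-T^{2/3})$. Here $\tilde M\le\bar M$ is a mean in which the
$i$-th largest weight is discounted by $\sqrt{i/n}$. We prove a matching lower
bound for every vector of propensities and all randomized algorithms.
\end{abstract}

\section{Introduction}

Clicks are a cheap source of supervision for ranking, but they reflect where an
item was displayed as well as how relevant it is. Inverse Propensity Scoring
(IPS) corrects for this by giving click $i$ the weight $1/p_i$, where $p_i$ is
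the probability that the clicked item was examined~\cite{joachims}. The weights
can span several orders of magnitude, and this affects the speed of training.

Jagerman and de Rijke~\cite{jagerman} proposed \CS, which runs Stochastic
Gradient Descent (SGD) on clicks drawn in proportion to their weights. Their main
theorem bounds its expected suboptimality by
\begin{equation}\label{eq:source}
\frac{B\bar MG}{\sqrt T},\qquad\text{where }\bar M=\frac1n\sum_{i=1}^n\frac1{p_i}.
\end{equation}
As a worst-case bound on the expectation, \eqref{eq:source} leaves almost no
room: no method based on values and subgradients does better than
$B\bar MG/\sqrt{T+1}$. A deployed ranker, however, comes from a single training
run. For a guarantee that fails with probability at most $\delta$, the standard
analysis multiplies \eqref{eq:source} by a factor of order
$\sqrt{\ln(1/\delta)}$.

We show that this factor can be avoided, and we identify the function of the
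propensities that governs what remains. Order the clicks so that
$p_1\le\dots\le p_n$, and define the \emph{rank-discounted mean weight}
\[
\tilde M=\frac1n\sum_{i=1}^n\sqrt{\frac in}\;\frac1{p_i},
\qquad\text{so that}\qquad \frac{\bar M}{\sqrt n}\le\tilde M\le\bar M .
\]
Write $L=\ln(1/\delta)\ge1$. For every $\alpha\in(0,1]$ there is a constant
$C_\alpha$ such that, if $T\ge C_\alpha(n+L)\ln^2(eT)$, our algorithm has
suboptimality at most
\begin{equation}\label{eq:main}
(1+\alpha)\,\frac{B\bar MG}{\sqrt T}
+C_\alpha\,\frac{B\tilde MG\sqrt n\,\ln(1/\delta)}{T^{3/2}}
\end{equation}
with probability at least $1-\delta$ after $T$ queries.

We make three contributions:
\begin{itemize}
\item We prove \eqref{eq:main} for an algorithm, \CA, that needs $O(d)$ amortized
arithmetic per query in dimension $d$ and certifies the accuracy of its output.
\item We show that the leading constant cannot be reduced below one. High
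confidence is therefore available at asymptotically the same cost as a bound in
expectation.
\item We show that \eqref{eq:main} is optimal up to an absolute constant for
\emph{each} vector of propensities, whenever $L\le T^{2/3}$.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:background}
fixes the model. Section~\ref{sec:lower} proves the lower bounds.
Section~\ref{sec:method} presents and analyzes \CA, and
Section~\ref{sec:conclusion} lists limitations and open questions.

\section{Related Work}\label{sec:related}

\subsection{Counterfactual Learning to Rank}
The IPS objective for ranking that we study is due to Joachims et
al.~\cite{joachims}. The analysis of \CS~\cite{jagerman} replaces the largest
weight by the mean weight in the convergence bound. It is closely related to
importance sampling for SGD~\cite{zhao}.

We keep the objective of~\cite{jagerman} and likewise treat the propensities as
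known. Our results show that $\bar M$ alone does not determine the rate at high
confidence.

\subsection{High-Probability Convergence}
Projected SGD has error $O(\sqrt{L/T})$, in normalized units, with probability
$1-\delta$~\cite{njls}. Carmon and Hinder~\cite{carmon} and Ma et al.~\cite{ma}
show that this is optimal when only independent samples are available. On a
finite log one can also repeat SGD $O(L)$ times and keep the best result, but
this again multiplies the cost by $L$.

Our algorithm escapes these lower bounds because it chooses which clicks to
revisit. We know of no earlier published bound that retains the constant in
\eqref{eq:source} at high confidence, or that determines the cost of confidence
for a given weight vector.

\subsection{Finite-Sum Optimization}
Woodworth and Srebro~\cite{woodworth} determine, up to logarithms, the
deterministic and the in-expectation complexity of equally weighted sums with
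proximal access. Such access permits faster rates; see also~\cite{alacaoglu}.
We use only values and subgradients.

Our sampling step is a block-coordinate Frank--Wolfe step with line
search~\cite{bcfw}, combined with a target level as in level
methods~\cite{level} and a quadratic penalty on the dual
variables~\cite{nesterov}. Alternating samples with full passes appears
in~\cite{clarkson,osokin}, and our estimates are of Horvitz--Thompson
type~\cite{ht}. The lower bounds adapt the construction of Nemirovski and
Yudin~\cite{ny,drori} and the parallel chains of~\cite{woodworth}. Hiding the
links of a chain in different components is also used in~\cite{zhang}.

The main new ingredient is a staged audit of the current iterate. An audit that
runs for long either makes progress in proportion to its cost or is
exponentially unlikely. This property yields $\tilde M$ with no logarithmic loss.

\section{Background}\label{sec:background}

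\subsection{The IPS Objective}
Click $i$ has a propensity $p_i\in(0,1]$ and a convex loss
$f_i:\mathbb R^d\to\mathbb R$. We minimize
\[
R_{\mathit{IPS}}(w)=\frac1n\sum_{i=1}^n\frac1{p_i}f_i(w).
\]
As in~\cite{jagerman}, there is a minimizer $w^*$ with $\|w^*\|\le B$, and
subgradients have norm at most $G$. We assume the last bound at every point,
whereas~\cite{jagerman} states it along the iterates. It holds everywhere for
the pairwise hinge loss with a linear scorer used there.

We normalize by replacing $f_i(w)$ with $f_i(Bw)/(BG)$ and setting
\[
a_i=\frac1{n\bar Mp_i},\qquad F=\sum_ia_if_i,\qquad
\Psi=\sum_i\sqrt i\,a_i=\frac{\sqrt n\,\tilde M}{\bar M}.
\]
From now on, $a_1\ge\dots\ge a_n>0$ sum to one, each $f_i$ is $1$-Lipschitz, and
$F$ attains its minimum $F^*$ in the unit ball. Multiplying an error by
$B\bar MG$ restores the original units.

\subsection{Queries and Confidence}
A \emph{query} $(i,w)$ returns $f_i(w)$ and a subgradient
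$g_i\in\partial f_i(w)$. An algorithm knows the weights, may be randomized and
adaptive, and may query anywhere. For fixed weights, let $\Err(T,\delta)$ be the
infimum of all $\epsilon$ such that, in every dimension, some algorithm with $T$
queries returns $\hat w$ with $\Pr(F(\hat w)-F^*>\epsilon)\le\delta$ on every
instance. Throughout, $L=\ln(1/\delta)\ge1$.

\section{Limits on High-Confidence Convergence}\label{sec:lower}

\subsection{Lower Bound Analysis}
Part (a) below is the classical bound of~\cite{ny,drori}. We include a proof that
covers our model. Part (b) is new.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for every weight vector:
\begin{enumerate}
\item[(a)] $\Err(T,\delta)\ge1/\sqrt{T+1}$;
\item[(b)] if $T\ge n$, then
$\displaystyle\Err(T,\delta)\ge\frac{cL}{T^{3/2}}\sum_{i\ge8L}\sqrt i\,a_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
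It suffices to give a random instance on which every algorithm fails with
probability above $\delta$. The oracle returns the subgradient of least norm.

Both constructions use finitely many independent \emph{directions}. Each is
uniform on $\{\pm D^{-1/2}\}^D$ within its own block of $D$ coordinates, so the
directions are orthonormal. We run the algorithm against a simulated oracle that
releases directions over time and uses only released directions in its answers.

Given $\varrho,\sigma>0$, call the run \emph{clean} if the following holds for
every query point $w$ and for the output: either $\|w\|>\varrho$, or
$|\ip ew|<\sigma$ for every direction $e$ that is unreleased when the point is
chosen. The run does not depend on a direction until it is released. By
Hoeffding's inequality, a given point and direction therefore violate this
condition with probability at most $2\exp(-D\sigma^2/(2\varrho^2))$. Hence the
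probability of a clean run tends to one as $D\to\infty$, uniformly over
algorithms. We will check that the simulated answers in a clean run are the true
ones.

\emph{Part (a).} Let $\beta=1/\sqrt{T+1}$, $\sigma\in(0,1)$ and
$\varrho=2/\sigma$. Give every click the loss
\[
\max\Bigl\{0,\ \|w\|-1,\
(1-\sigma)\max_{1\le r\le T+1}\bigl(\beta-2r\sigma-\ip{e_r}w\bigr)\Bigr\}.
\]
It vanishes at the unit vector $\beta\sum_re_r$. After receiving query $t$, the
simulator releases $e_t$ and answers with the inner maximum restricted to
$r\le t$. If $\|w\|>\varrho$, the term $\|w\|-1$ strictly dominates. Otherwise,
in a clean run, term $t$ strictly exceeds all later terms. The answers are
therefore true. The output has loss at least $(1-\sigma)(\beta-(2T+3)\sigma)$,
and $\sigma$ can be arbitrarily small.

\emph{Part (b): groups.} We may assume $L\le n/8$. Put
$\nu_0=\max\{2L,16T/L\}$. For each power of two $\nu\in[\nu_0,n/2]$, let
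\[
I_\nu=\{\nu+1,\dots,2\nu\},\qquad \psi_\nu=\nu^{3/2}a_{2\nu},
\]
and let $\Psi'=\sum_\nu\psi_\nu\le\sqrt n$. Every index $i\ge4\nu_0$ lies in one
of the intervals $[2\nu,4\nu)$, so $\sum_{i\ge4\nu_0}\sqrt i\,a_i\le4\Psi'$.
Indices with $8L\le i<4\nu_0$ satisfy $i<64T/L$. Their contribution to the bound
in (b) is at most $8c\sqrt L/T\le8c/\sqrt T$, which (a) covers. It remains to
show that $\Err(T,\delta)=\Omega(L\Psi'/T^{3/2})$ when $\Psi'>0$.

Call $\theta_\nu=\psi_\nu/\Psi'$ the \emph{share} of group $\nu$. Discard the
groups with $8\theta_\nu T<\nu$; their total share is at most $n/(8T)\le1/8$.
Put $\rho=L/(16T)$, and for each remaining group set
\[
K_\nu=\Bigl\lceil\frac{8\theta_\nu T}{\nu}\Bigr\rceil\le\frac{16\theta_\nu T}{\nu},
\qquad k_\nu=\lfloor\rho\nu\rfloor\ge\frac{\rho\nu}2,
\qquad \beta_\nu=\sqrt{\frac{\nu}{16T}}.
\]
Then $K_\nu k_\nu\le L\le\nu/2$ and $\sum_\nu K_\nu\beta_\nu^2\le1$.

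\emph{The instance.} Independently in each remaining group, choose uniformly a
sequence of disjoint sets $S_{\nu,1},\dots,S_{\nu,K_\nu}\subset I_\nu$ of size
$k_\nu$, called \emph{links}. Give each link a direction $e_{\nu,r}$. Write
$x_{\nu,0}=\beta_\nu$ and $x_{\nu,r}=\ip{e_{\nu,r}}w$. Let
$f_0(w)=\max\{0,\|w\|-1\}$ and
\[
f_i(w)=\max\bigl\{f_0(w),\ \tfrac12(x_{\nu,r-1}-x_{\nu,r})-\sigma\bigr\}
\qquad\text{for }i\in S_{\nu,r}.
\]
All other clicks have loss $f_0$. These losses are convex and $1$-Lipschitz, and
they vanish at $\sum_{\nu,r}\beta_\nu e_{\nu,r}$, which lies in the unit ball.
Take $\varrho=4$, and choose $\sigma$ with $(K_\nu+1)\sigma\le\beta_\nu/4$ for
all $\nu$.

Initially all links are closed. A query to the first closed link of a group opens
that link and releases its direction. The simulator answers truthfully on open
links and with $f_0$ elsewhere. Consider a query to a link that stays closed.
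Both directions in its loss are unreleased. In a clean run the affine term is
negative if $\|w\|\le4$, and it is below $\|w\|/\sqrt2<\|w\|-1$ otherwise. Thus
$f_i=f_0$ near $w$, and the answer is true.

\emph{Slow runs.} Call a query to $I_\nu$ \emph{early} if the group has a closed
link and has received fewer than $\nu/4$ queries since its last opening (or since
the start). Condition on the directions, the history, the open links and their
opening times. The first closed link is then uniform among the $k_\nu$-subsets of
$I_\nu$ that avoid the open links and the indices queried since the last opening.
Older queries impose no restriction, since they were answered with $f_0$ whether
or not they hit this link. At an early query at least $\nu/4$ candidate indices
remain, so the query opens a link with probability at most $4\rho$.

With probability at least $(1-4\rho)^T\ge e^{-L/2}>\delta$, no early query opens
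a link. For large $D$, with probability above $\delta$, this happens in a clean
run. In such a run, opening all links of group $\nu$ takes at least
$K_\nu\nu/4\ge2\theta_\nu T$ queries. Fully opened groups therefore have total
share at most $1/2$, and groups with a closed link have total share at least $3/8$.

Suppose $\|\hat w\|\le4$. In a group with a closed link we have
$|x_{\nu,K_\nu}|<\sigma$ at $\hat w$. The affine terms of its links telescope to
at least $\beta_\nu/2-(K_\nu+1)\sigma\ge\beta_\nu/4$. All losses are nonnegative,
so this group contributes at least
\[
k_\nu a_{2\nu}\frac{\beta_\nu}4\ge\frac{L\psi_\nu}{512\,T^{3/2}}
\]
to $F(\hat w)$. Summing gives $F(\hat w)\ge3L\Psi'/(4096\,T^{3/2})$. If
$\|\hat w\|>4$, then $F(\hat w)>3$, which is larger still.
\end{proof}

\subsection{Discussion}
The failure probability in (a) tends to one as $D$ grows, so the same bound holds
for the expected error. This is why \eqref{eq:source} can only be improved
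substantially by asking for a stronger kind of guarantee.

Part (b) shows the obstacle to high confidence. A few clicks with large loss can
escape the sample for a long time, and this can happen at every scale of weights
at once. Checking all scales on a fixed schedule would divide the budget among
them. We will instead examine the scales in order, beginning with the heaviest
clicks, and stop as soon as the work done has paid for itself.

\section{Improved Convergence with Staged Audits}\label{sec:method}

\subsection{\CA: Sampling with Staged Audits}
Fix $\alpha\in(0,1]$ and put $\kappa=\alpha/1000$. For each click, the algorithm
stores an affine function $m_i\le f_i$ with slope $y_i$, where $\|y_i\|\le1$. It
also stores a point $\hat w$ and its exact value $U=F(\hat w)$. Write
\[
m=\sum_ia_im_i,\qquad y=\sum_ia_iy_i,\qquad
\gap=U-\min_{\|u\|\le1+\kappa}m(u)=U-m(0)+(1+\kappa)\|y\|.
\]
Initially we query every click at $0$, let $m_i$ be the resulting tangent, and
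set $\hat w=0$. Then $\gap\le2$.

The algorithm works in phases. A phase with parameters $(\epsilon,L)$ starts with
$\gap\le\epsilon/\kappa$ and ends when $\gap\le\epsilon$. Given a final target
$\epsilon\le1$, let $J\ge0$ be the least integer with
$\epsilon\kappa^{-J}\ge2\kappa$. \CA{} runs the phases with parameters
$(\epsilon\kappa^{-j},L+j+1)$ for $j=J,\dots,0$ and returns $\hat w$.

\paragraph{One phase.}
For a phase with parameters $(\epsilon,L)$, set
\begin{equation}\label{eq:N}
N=\frac1{\epsilon^2}+\frac1{\kappa^5}
\Bigl(n\ln(3L)+L+\Bigl(\frac{\Psi L}{\epsilon}\Bigr)^{2/3}\Bigr),
\qquad \mu=\frac1{\epsilon N},\qquad A_0=\frac{\kappa^2}\epsilon .
\end{equation}
Let $h_i=m_i-\frac\mu2\|y_i\|^2$ and $h=\sum_ia_ih_i$. The phase maintains a
scalar $A\ge A_0$ and increases the potential
\[
\Phi=\min_u\Bigl\{A\bigl(h(u)-U+\epsilon\bigr)+\tfrac12\|u\|^2\Bigr\}
=A\bigl(h(0)-U+\epsilon\bigr)-\tfrac12A^2\|y\|^2 .
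\]
Queries are made at the minimizer $w=-Ay$. Querying click $i$ reveals its
\emph{residual}
\[
v_i=f_i(w)-h_i(w)\ge0 .
\]
For a set $H$ of clicks queried at $w$, the operation $\textsc{Mix}(H)$ performs
\[
m_i(\cdot)\gets(1-\theta)\,m_i(\cdot)+\theta\bigl(f_i(w)+\ip{g_i}{\cdot-w}\bigr)
\qquad(i\in H),
\]
with the common value $\theta\in[0,1]$ that maximizes the resulting $\Phi$.

\paragraph{Stages.}
Let $\omega(s)=\sum_{i>s}a_i$ be the weight outside the $s$ heaviest clicks. Define
\begin{gather*}
s_0=\min\{n,\lfloor\kappa^3N/L\rfloor\}\ge1,\qquad s_k=4^ks_0,\qquad
\tau_k=\sqrt{\frac{s_k}{\kappa N}},\\
\chi=\frac{32\kappa}{s_0},\qquad \xi=\frac{n\epsilon}{\kappa^3N},\qquad
b_k=\frac{128\,\omega(s_{k-1})\,\tau_{k-1}}{\kappa s_0}\quad(k\ge1).
\end{gather*}
Let $K$ be the least integer $k\ge0$ with $s_k\ge n$. Stage $k$ partitions the
clicks into \emph{cells}. It draws a set $S_k$ by choosing one click independently
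from each cell, and we write $\pi_{k,i}=\Pr(i\in S_k)$.

At stage $K$ all cells are singletons. For $k<K$ and $i>s_k$, put
$z_i=s_ka_i/\omega(s_k)+s_k/n$. These numbers sum to at most $2s_k$. Clicks with
$i\le s_k$ or $z_i\ge1/2$ form singleton cells. The others are packed in order,
closing a cell as soon as its $z$-total reaches $1/2$. Within a packed cell we
draw in proportion to $z_i$. Its total is below one, so $\pi_{k,i}\ge z_i$.
Consequently, for all $k\le K$,
\begin{equation}\label{eq:cells}
|S_k|\le6s_k,\qquad \pi_{k,i}\ge\frac{s_k}{4n},\qquad
\frac{a_i}{\pi_{k,i}}\le\frac{\omega(s_k)}{s_k}
\ \text{ unless $\{i\}$ is a cell.}
\end{equation}
Algorithms~\ref{alg:phase} and~\ref{alg:audit} complete the description.

\begin{algorithm}[ht]
\caption{One phase of \CA}\label{alg:phase}
\begin{algorithmic}[1]
\State $A\gets A_0$
\While{$\gap>\epsilon$}
\State $A\gets$ a maximizer of $\Phi$ over $[A_0,\infty)$;\quad $w\gets-Ay$
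\State with probability $\chi$: run Algorithm~\ref{alg:audit}
\State otherwise: draw $i$ with probability $q_i=(1-\kappa)a_i+\kappa/n$,
query $(i,w)$, and $\textsc{Mix}(\{i\})$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Staged audit of $w$}\label{alg:audit}
\begin{algorithmic}[1]
\For{$k=0,\dots,K$}
\State draw $S_k$, query its clicks at $w$, and let $H_k=\{i\in S_k:v_i>\tau_k\}$
\If{$\sum_{i\in H_k}a_iv_i\ge\tau_k^2/(8A_0)$}\label{line:heavy}
\State $\textsc{Mix}(H_k)$ and \textbf{stop}\Comment{productive}
\EndIf
\State $Z_k\gets\sum_{i\in S_k}\frac{a_i}{\pi_{k,i}}\bigl(u_i+\kappa u_i^2/\tau_k\bigr)$,
where $u_i=\min\{v_i,\tau_k\}$
\If{($k=0$ and $Z_0>(1-2\kappa)\epsilon$) or ($k\ge1$ and $Z_k>Z_{k-1}+b_k+\xi$)}
\State \textbf{stop}\Comment{aborted}
\EndIf
\EndFor
\State $\hat w\gets w$;\quad $U\gets F(w)$
\Comment{productive; stage $K$ queried every click}
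\end{algorithmic}
\end{algorithm}

\subsection{Correctness}
Randomness affects the running time of \CA, but never the validity of its answer.

\begin{theorem}\label{thm:correct}
At all times, $F(\hat w)-F^*\le\gap$. In particular, the returned point is
$\epsilon$-optimal.
\end{theorem}
\begin{proof}
Each $m_i$ is a convex combination of tangents of $f_i$, so $m\le F$. The minimum
of $m$ over a ball that contains $w^*$ is therefore at most $F^*$.
\end{proof}

\subsection{Convergence Rate}

\begin{theorem}\label{thm:rate}
For every weight vector and every $\epsilon\in(0,1]$, \CA{} terminates almost
surely. With probability at least $1-\delta$ it makes at most
\[
\frac{1+\alpha}{\epsilon^2}+C'_\alpha\Bigl[\Bigl(\frac{\Psi L}\epsilon\Bigr)^{2/3}
+(n+L)\ln^2\frac{eL}\epsilon\Bigr]
\]
queries, where $C'_\alpha$ depends only on $\alpha$.
\end{theorem}

The next five lemmas concern one phase with parameters $(\epsilon,L)$. The
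definitions give
\[
\mu\le\epsilon,\qquad \mu\le N^{-1/2}\le\tau_0,\qquad \tau_0^2\le\kappa^2/L,
\qquad s_K\le4n,\qquad n\le\kappa^5N .
\]
The first lemma is the only place where $\Psi$ is used.

\begin{lemma}\label{lem:slack}
$(K+1)\xi+\sum_{k=1}^Kb_k\le\kappa\epsilon$.
\end{lemma}
\begin{proof}
If $K=0$, use $\xi\le\kappa^2\epsilon$. Otherwise $s_0\ge\kappa^3N/(2L)$, so
$4^{K-1}<n/s_0\le L$. Hence $K+1\le2\ln(3L)$ and $(K+1)\xi\le2\kappa^2\epsilon$.
Since $\sqrt{s_k}$ doubles with $k$,
\[
\sum_{k}\omega(s_k)\sqrt{s_k}=\sum_ia_i\sum_{k:\,s_k<i}\sqrt{s_k}\le2\Psi .
\]
By \eqref{eq:N}, it follows that
\[
\sum_{k=1}^Kb_k\le\frac{256\,\Psi}{\kappa^{3/2}s_0\sqrt N}
\le\frac{512\,\Psi L}{\kappa^{9/2}N^{3/2}}\le512\kappa^3\epsilon .
\]
Finally, $2\kappa^2+512\kappa^3\le\kappa$.
\end{proof}

\begin{lemma}\label{lem:budget}
While $\gap>\epsilon$, the potential exceeds its value at the start of the phase
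by at most $\frac12+3\kappa$. The maximization over $A$ is attained, and
immediately after it
\begin{equation}\label{eq:level}
F(w)\le U-\epsilon+\sum_ia_iv_i .
\end{equation}
\end{lemma}
\begin{proof}
If $\gap>\epsilon$, some $u$ with $\|u\|\le1+\kappa$ has
$h(u)\le m(u)<U-\epsilon$. Thus $\Phi\le\frac12(1+\kappa)^2$ for every $A\ge A_0$.

At the start of the phase, $m(0)-\|y\|\le F^*\le U$ gives
$\kappa\|y\|\le\gap\le\epsilon/\kappa$, so $A_0\|y\|\le1$. Also
$h(0)-U+\epsilon\ge m(0)-U\ge\|y\|-\epsilon/\kappa$. The initial potential is
therefore at least $A_0\|y\|-\kappa-\frac12(A_0\|y\|)^2\ge-\kappa$. This proves
the first claim.

As a function of $A\ge A_0$, the potential is concave, of degree at most two, and
bounded above. It has a maximizer, at which its derivative $h(w)-U+\epsilon$ is
nonpositive. Since $F(w)=h(w)+\sum_ia_iv_i$, we obtain \eqref{eq:level}.
\end{proof}

\begin{lemma}\label{lem:mix}
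Mixing never decreases $\Phi$. Moreover:
\begin{enumerate}
\item[(a)] $\textsc{Mix}(\{i\})$ increases $\Phi$ by at least
$\eta_i(v_i-\mu/2)$, where $\eta_i=(1-2\kappa)\mu a_i/q_i\le(1-\kappa)\mu$;
\item[(b)] if the test in line~\ref{line:heavy} of Algorithm~\ref{alg:audit}
succeeds, $\textsc{Mix}(H_k)$ increases $\Phi$ by at least $\tau_k^2/32$.
\end{enumerate}
\end{lemma}
\begin{proof}
Adding an affine function $\ell$ to $\Phi+\frac12\|u-w\|^2$ changes its minimum by
$\ell(w)-\frac12\|\nabla\ell\|^2$. We also have
\[
\|(1-\theta)y_i+\theta g_i\|^2
=(1-\theta)\|y_i\|^2+\theta\|g_i\|^2-\theta(1-\theta)\|g_i-y_i\|^2 .
\]
Mixing $H$ with weight $\theta$ therefore changes $\Phi$ by exactly
\begin{equation}\label{eq:gain}
A\theta\sum_{i\in H}a_i\Bigl(v_i-\frac\mu2\|g_i\|^2
+\frac\mu2(1-\theta)\|g_i-y_i\|^2\Bigr)
-\frac12\Bigl\|A\theta\sum_{i\in H}a_i(g_i-y_i)\Bigr\|^2 .
\end{equation}
This is zero at $\theta=0$.

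For (a), take $\theta=\eta_i/(Aa_i)\le n/(\kappa^3N)\le\kappa$. Then
$\eta_i\le(1-\theta)\mu$, so the terms of \eqref{eq:gain} that involve $g_i-y_i$
have a nonnegative sum.

For (b), let $V=\sum_{i\in H_k}a_iv_i$. On $H_k$ we have $v_i>\tau_k\ge\mu$, so
$\sum_{i\in H_k}a_i\le V/\tau_k$. Hence \eqref{eq:gain} is at least
$A\theta V/2-2(A\theta V/\tau_k)^2$. Take $\theta=\tau_k^2/(8AV)\le1$.
\end{proof}

The key step is the following lemma. Its proof uses the quadratic correction in
$Z_k$, whose coefficient halves at each stage. The resulting downward drift
absorbs the sampling variance, whatever the residuals are.

\begin{lemma}\label{lem:audit}
Condition on the state at the start of an audit.
\begin{enumerate}
\item[(a)] An audit that ends at stage $k$ makes at most $8s_k$ queries. If it is
productive, it increases $\Phi$ by at least $\tau_k^2/32$.
\item[(b)] For $k\ge1$, it aborts at stage $k$ with probability at most
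$\exp(-2\cdot4^k)$.
\item[(c)] If $\Lambda:=\sum_ia_i\min\{v_i,\tau_0\}\le(1-4\kappa)\epsilon$, it is
productive with probability at least $1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Whenever the test in line~\ref{line:heavy} fails at stage $k$, \eqref{eq:cells}
gives
\begin{equation}\label{eq:heavy}
\sum_{i\in H_k}\frac{a_i}{\pi_{k,i}}v_i
\le\frac{4n}{s_k}\cdot\frac{\tau_k^2}{8A_0}=\frac\xi2 .
\end{equation}

(a) The number of queries is at most $6\sum_{j\le k}s_j\le8s_k$. An audit that
ends by mixing is covered by Lemma~\ref{lem:mix}(b). Suppose the audit reaches
its last line. Stage $K$ is exact, so \eqref{eq:heavy} and Lemma~\ref{lem:slack}
give
\[
\sum_ia_iv_i\le Z_K+\xi\le(1-2\kappa)\epsilon+\sum_{k=1}^Kb_k+(K+1)\xi
\le(1-\kappa)\epsilon .
\]
By \eqref{eq:level}, $U$ decreases by at least $\kappa\epsilon$. Thus $\Phi$
increases by at least $A_0\kappa\epsilon=\kappa^3\ge\tau_K^2/32$.

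(b) The residuals are fixed during the audit, and we may draw all the sets $S_k$
independently in advance. Fix $k\ge1$, let $u_i=\min\{v_i,\tau_k\}$, and put
\[
Z'=\sum_{i\in S_{k-1}}\frac{a_i}{\pi_{k-1,i}}
\Bigl(u_i+\frac{2\kappa u_i^2}{\tau_k}\Bigr),\qquad
Q=\sum_i\frac{a_iu_i^2}{\tau_k},\qquad
r=\frac{\omega(s_{k-1})}{s_{k-1}} .
\]
Since $\tau_k=2\tau_{k-1}$, the terms of $Z'$ and $Z_{k-1}$ agree outside
$H_{k-1}$. On $H_{k-1}$, the expression in parentheses is at most $2v_i$. If stage
$k$ is reached, \eqref{eq:heavy} therefore gives $Z'\le Z_{k-1}+\xi$. So an abort
at stage $k$ implies $Z_k-Z'>b_k$.

Now $Z_k-Z'$ has mean $-\kappa Q$ and is a sum of independent terms, one for each
cell of the two stages. Singleton cells give constants. By \eqref{eq:cells}, the
other terms have absolute value at most $2r\tau_k$, and their second moments sum
to at most $2r\sum_ia_i(2u_i)^2=8r\tau_kQ$. Let $\lambda=\kappa/(8r\tau_k)$. Using
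$e^x\le1+x+x^2$ for $|x|\le1$, we get
\[
\E\,e^{\lambda(Z_k-Z')}\le\exp\bigl(-\lambda\kappa Q+8\lambda^2r\tau_kQ\bigr)=1 .
\]
As $\lambda b_k=2\cdot4^k$, Markov's inequality proves (b).

(c) We have $\E Z_0\le(1+\kappa)\Lambda\le(1-3\kappa)\epsilon$. If $K=0$, then
$Z_0$ is constant and the audit cannot abort. Otherwise, \eqref{eq:cells} and
Lemma~\ref{lem:slack} give
\[
\operatorname{Var}Z_0\le\frac{2\tau_0\,\omega(s_0)}{s_0}\,\E Z_0
\le\frac{\kappa b_1\epsilon}{64}\le\frac{\kappa^2\epsilon^2}{64}.
\]
By Chebyshev's inequality, stage $0$ aborts with probability at most $1/64$.
Together with (b), the total abort probability is below $1/2$.
\end{proof}

\begin{lemma}\label{lem:phase}
The phase ends almost surely. With probability at least $1-e^{-L}$ it makes at
most $(1+900\kappa)N$ queries.
\end{lemma}
\begin{proof}
\emph{Number of iterations.} No operation decreases $\Phi$. Let $Y_t$ be its
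increase in iteration $t$, capped at $\tau_0^2$. After the phase has ended, set
$Y_t=1/(2N)\le\tau_0^2$. Write $\E_t$ for expectation given the earlier
iterations. We claim that
\begin{equation}\label{eq:drift}
\E_tY_t\ge\frac{1-42\kappa}{2N}.
\end{equation}
Evaluate $\Lambda$ after the maximization over $A$. If
$\Lambda\le(1-4\kappa)\epsilon$, Lemma~\ref{lem:audit} gives
$\E_tY_t\ge\chi\tau_0^2/64=1/(2N)$. Otherwise, consider the sampling step. Since
$\eta_i\tau_0\le\tau_0^2$, Lemma~\ref{lem:mix}(a) gives
$Y_t\ge\eta_i(\min\{v_i,\tau_0\}-\mu/2)$ when $i$ is drawn. Hence
\[
\E_tY_t\ge(1-\chi)(1-2\kappa)\mu\Bigl(\Lambda-\frac\mu2\Bigr)
\ge\frac{(1-32\kappa)(1-2\kappa)(1-8\kappa)}{2N},
\]
which proves \eqref{eq:drift}.

Let $\lambda=\kappa/\tau_0^2\ge L/\kappa$. As $0\le\lambda Y_t\le\kappa$, we have
$\E_te^{-\lambda Y_t}\le\exp(-\lambda(1-\kappa)\E_tY_t)$. If the phase is
unfinished after $t$ iterations, then $Y_1+\dots+Y_t\le\frac12+3\kappa$ by
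Lemma~\ref{lem:budget}. This has probability at most
\[
\exp\Bigl(\lambda\Bigl[\frac12+3\kappa-\frac{(1-43\kappa)\,t}{2N}\Bigr]\Bigr).
\]
The bound tends to zero with $t$. At $t=N_1:=\lceil(1+60\kappa)N\rceil$ it is at
most $e^{-4\kappa\lambda}\le e^{-4L}$, because $\kappa\le10^{-3}$.

\emph{Aborted audits.} Let $W_t=4^k$ if iteration $t$ is an audit aborted at stage
$k$, and let $W_t=0$ otherwise. By Lemma~\ref{lem:audit}(b),
\[
\E_te^{W_t}\le1+\chi\Bigl(e-1+\sum_{k\ge1}e^{-4^k}\Bigr)\le e^{2\chi}.
\]
So $\sum_{t\le N_1}W_t\le2\chi N_1+4L$, except with probability $e^{-4L}$. Aborted
audits in the first $N_1$ iterations then use at most
$8s_0(2\chi N_1+4L)\le512\kappa N_1+\kappa N$ queries.

\emph{Productive audits.} By Lemma~\ref{lem:audit}(a), a productive audit costs at
most $256\kappa N$ queries per unit increase of $\Phi$. By
Lemma~\ref{lem:budget}, those before the final iteration cost at most
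$256\kappa N$ in total. The final iteration costs at most $8s_K\le\kappa N$.

Each sampling step costs one query. Except with probability $2e^{-4L}\le e^{-L}$,
the total is therefore at most
$(1+512\kappa)N_1+258\kappa N\le(1+900\kappa)N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Apply Lemma~\ref{lem:phase} with $\epsilon_j=\epsilon\kappa^{-j}$ and
$L_j=L+j+1$. The failure probabilities sum to at most $\delta$. We sum the terms
of \eqref{eq:N} over the $J+1\le\ln(e/\epsilon)$ phases:
\begin{gather*}
\sum_j\epsilon_j^{-2}\le\frac{1+\kappa}{\epsilon^2},\qquad
\sum_j\Bigl(\frac{\Psi L_j}{\epsilon_j}\Bigr)^{2/3}
=O\Bigl(\Bigl(\frac{\Psi L}{\epsilon}\Bigr)^{2/3}\Bigr),\\
\sum_j\bigl(n\ln(3L_j)+L_j\bigr)=O\Bigl((n+L)\ln^2\frac{eL}\epsilon\Bigr).
\end{gather*}
Initialization adds $n$ queries, and $(1+900\kappa)(1+\kappa)\le1+\alpha$.
\end{proof}

We now state the result for a fixed budget. In the original units, its first
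part is \eqref{eq:main}.

\begin{corollary}\label{cor:main}
For each $\alpha\in(0,1]$ there is a constant $C_\alpha$ with the following
property. For every weight vector and every $T\ge C_\alpha(n+L)\ln^2(eT)$,
\CA{} with a suitable target, stopped after $T$ queries, satisfies
\[
F(\hat w)-F^*\le\frac{1+\alpha}{\sqrt T}+C_\alpha\frac{\Psi L}{T^{3/2}}
\qquad\text{with probability at least }1-\delta .
\]
If $T\ge C_1(n+L)\ln^2(eT)$ and $L\le T^{2/3}$, then, with absolute implied
constants,
\[
\Err(T,\delta)=\Theta\Bigl(\frac1{\sqrt T}+\frac{\Psi L}{T^{3/2}}\Bigr).
\]
\end{corollary}
\begin{proof}
Let $\epsilon$ be the claimed upper bound. If $\epsilon>1$, the initial point $0$
suffices. Otherwise run \CA{} with target $\epsilon$. The first term in
Theorem~\ref{thm:rate} is at most $T/(1+\alpha)$. Since
$eL/\epsilon\le(eT)^{3/2}$, the other terms sum to at most
$C'_\alpha(C_\alpha^{-2/3}+3/C_\alpha)T$. For large $C_\alpha$ the total is at
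most $T$, and Theorem~\ref{thm:correct} applies.

For the lower bound, note that $\sum_{i<8L}\sqrt i\,a_i\le\sqrt{8L}$. When
$L\le T^{2/3}$, these indices contribute at most $\sqrt{8/T}$ to
$\Psi L/T^{3/2}$. The two parts of Theorem~\ref{thm:lower} now give the claim.
\end{proof}

In this range of budgets, the ratio $\Psi L/T$ decides whether confidence has a
cost. If the ratio tends to zero and $T/((n+L)\ln^2(eT))\to\infty$, then
$\Err(T,\delta)=(1+o(1))/\sqrt T$. If it tends to infinity with $L\le T^{2/3}$,
no algorithm retains the rate $O(1/\sqrt T)$. Since $U$ never increases, the
error is always at most one. Taking $\delta=1/T$ thus also recovers the
expectation bound \eqref{eq:source}, up to a factor $1+\alpha+o(1)$.

\subsection{Efficiency}
The quantities $y$, $m(0)$ and $h(0)$ can be updated with $O(d)$ operations per
modified click. Both maximizations, over $A$ and over $\theta$, involve a
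quadratic in one variable and have closed forms. With alias tables~\cite{walker},
each draw takes constant time. Building the tables takes $O(n(K+1))=O(N)$
operations per phase. After the weights have been sorted, the arithmetic cost is
thus $O(d)$ times the query bound in Theorem~\ref{thm:rate}. Unlike \CS, the
algorithm stores one vector per click, which takes $O(nd)$ memory.

\subsection{Illustrative Example}
Consider position bias with $P$ ranks and propensity $r^{-\gamma}$ at rank $r$,
for a fixed $1<\gamma<3$. Suppose that the fraction of clicks at rank $r$ is
proportional to $r^{-\gamma}$. Each rank contributes $\Theta(1)$ to $\bar M$. A
click at rank $r$ has $i/n=O(r^{1-\gamma})$, with a matching lower bound when
$r\le P/2$. Therefore
\[
\max_i\frac1{p_i}=P^\gamma,\qquad \bar M=\Theta(P),\qquad
\tilde M=\Theta\Bigl(\sum_{r\le P}r^{(1-\gamma)/2}\Bigr)
=\Theta\bigl(P^{(3-\gamma)/2}\bigr).
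\]
For $\gamma=3/2$, the strongest bias simulated in~\cite{jagerman}, these are of
order $P^{3/2}$, $P$ and $P^{3/4}$.

The example also shows why the weights must be treated directly. One could split
heavy clicks into copies, rescale the losses, and apply a worst-case bound for
$O(n)$ equal weights. For $L\le n/16$, Theorem~\ref{thm:lower}(b) shows that any
such bound has $\bar M$ in place of $\tilde M$. This loses a factor of order
$P^{(\gamma-1)/2}$ in the confidence term here, and up to $\sqrt n$ in general.

\section{Conclusion}\label{sec:conclusion}
The bound $B\bar MG/\sqrt T$ of Jagerman and de Rijke can be attained with very
high probability, with a certificate, and with asymptotically the same constant.
The remaining cost of confidence is governed by the rank-discounted mean weight
$\tilde M$. In the range of Corollary~\ref{cor:main}, this dependence is optimal
for every vector of propensities.

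Several questions remain. First, the upper bound requires a polylogarithmic number
of passes over the log, and we do not determine the rate for smaller budgets.
Second, the bounds are shown to match for all propensities only when
$\delta\ge\exp(-T^{2/3})$. For smaller $\delta$ they may differ by the
contribution of the $8L$ heaviest clicks. Third, the lower bounds use general
convex losses in high dimension, and particular ranking losses may be easier.
Finally, our results concern optimization error and are theoretical. The constants
$C_\alpha$ are large and unoptimized, and we have not evaluated \CA{} on click data.

\end{document}
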